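# Universality of the Joint Queue-Length Distribution for the Non-Preemptive Many-Server Multi-Level Priority Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary joint queue-length distribution, conditioned on all servers being busy, is studied for the M/G/$c$ queue with non-preemptive priority levels. Each level has a fixed share of the arrivals and its own fixed distribution of positive service times with finite mean. When these distributions have densities, we prove that the division of the aggregate queue among the levels is given, as $c\to\infty$, by the explicit formula known for equal exponential service rates. The error tends to zero in total variation, uniformly over all traffic intensities $r<1$. If, in addition, $(1-r)\sqrt c\to\infty$, then the entire joint distribution is asymptotically the Markovian one. The density assumption cannot be dropped from the first result. With exponential high-priority and constant low-priority service times of equal mean, and $c(1-r)\to0$, the mean high-priority queue length diverges, although it stays bounded in the Markovian model.

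*MSC classification:* Primary 60K25; secondary 90B22.

## 1. Introduction

The subject of this paper is the joint queue-length distribution of the multi-server priority queue when different priority levels require different kinds of service. Zuk and Kirszenblat [18] found this distribution in closed form for any number of non-preemptive levels, provided that all clients share one exponential service distribution. They cautioned that their formula might not survive even the introduction of unequal rates. We show that, for large systems and in a sense made precise in Section 2, it survives the introduction of arbitrary level-dependent service-time densities with finite means.

Exact work on unequal exponential rates includes that of Gail, Hantler and Taylor [2] for two levels, and that of Sleptchenko et al. [16] for a single preemptive server. For many servers and non-exponential service, Atar, Kaspi and Shimkin [1] obtain fluid limits under priorities. Puhalskii and Reiman [13] and Momčilović and Motaei [12] obtain limits at the diffusion scale. These results describe queues on the scale $c$ or $\sqrt c$, so they do not resolve the few clients waiting at the upper priority levels. Gurvich, Armony and Mandelbaum [4] study the waiting times at those levels, but for a common exponential service rate. For a single level, Erlang's delay formula has long served as an approximation under general service [17], and Goldberg [3] bounds the exponential decay rate of the delay probability as spare capacity grows. Our results concern the unscaled stationary joint distribution, and they include the loads at which the conditioning event is exponentially rare.

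The question matters in applications such as hospital care and call centres, where the urgency of a case and the time needed to deal with it are seldom unrelated.

There are $c$ servers and $K$ levels, level 1 being the highest. Service is non-preemptive, in order of arrival within each level, and no server idles while a client waits. Level $\kappa$ has Poisson arrivals at rate $\lambda_\kappa=\lambda\nu_\kappa$, where the fractions $\nu_\kappa>0$ sum to one. Its service times have distribution $F_\kappa$ on $(0,\infty)$, with finite mean $m_\kappa$. All arrival streams and service times are independent. We choose the time unit so that $F=\sum_\kappa\nu_\kappa F_\kappa$ has mean one, and write

$$r=\lambda/c<1,\qquad \delta=1-r,\qquad r_\kappa=r\nu_\kappa,\qquad \bar F=1-F,\qquad F_e(t)=\int_0^t\bar F(s)\,ds .$$

The data $K$, $\nu_\kappa$ and $F_\kappa$ are fixed. Limits are taken as $c\to\infty$, with $r$ allowed to depend on $c$. Two sequences of laws are called *asymptotically equal* if their total variation distance tends to zero.

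Section 2 states the results. Section 3 compares the system with an infinite-server queue and settles loads bounded away from one. Section 4 treats loads tending to one, and Section 5 gives the counterexample. Section 6 concludes. Two technical arguments are placed in the Appendices.

## 2. Joint Distribution

The system has a stationary regime for every $r<1$ (Appendix A). In that regime, let $N(t)$ be the number of clients in the system, and let $\mathbf Q(t)=(Q_1(t),\dots,Q_K(t))$ count those waiting. Put $P_{\rm W}=\mathbb P(N(0)\ge c)$, and let $\mathbb P^*$ denote probability conditional on $N(0)\ge c$. The wait-conditional joint and aggregate probability mass functions (PMFs) are

$$P(\mathbf n)=\mathbb P^*(\mathbf Q(0)=\mathbf n),\qquad P_{\rm agg}(j)=\sum_{|\mathbf n|=j}P(\mathbf n),\qquad |\mathbf n|=n_1+\dots+n_K .$$

Let $P_{\rm M}$ be the joint PMF when every $F_\kappa$ is exponential with mean one. It is the stationary law of the Markov chain in which level $\kappa$ gains a client at rate $r_\kappa$, and the highest non-empty level loses one at rate 1. Its aggregate PMF is $(1-r)r^j$. By [18], its generating function on $[0,1]^K$ is

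$$\sum_{\mathbf n}P_{\rm M}(\mathbf n)\,u_1^{n_1}\cdots u_K^{n_K}=(1-r)\prod_{\kappa=1}^K\frac{1-u_\kappa\zeta_{\kappa-1}}{1-u_\kappa\zeta_\kappa}, \tag{1}$$

where $\zeta_0=0$ and $\zeta_\kappa$ is the smaller root of

$$\zeta^2-\Big(1+r-\sum_{k>\kappa}r_ku_k\Big)\zeta+r_1+\dots+r_\kappa=0 .$$

We call $1,\dots,K-1$ the *upper levels*, and write $\mathbf Q'=(Q_1,\dots,Q_{K-1})$.

**Theorem 1.** *Suppose that every $F_\kappa$ has a density. Then*

$$\lim_{c\to\infty}\ \sup_{0<r<1}\ \sum_{\mathbf n}\left|P(\mathbf n)-P_{\rm agg}(|\mathbf n|)\,\frac{P_{\rm M}(\mathbf n)}{(1-r)r^{|\mathbf n|}}\right|=0 . \tag{2}$$

*Moreover, the laws of the upper levels under $P$ and under $P_{\rm M}$ are asymptotically equal, uniformly in $r$.*

Thus all dependence on the service distributions is confined to the one-dimensional PMF $P_{\rm agg}$. The parameter to be used in (1) is $r_\kappa=r\nu_\kappa$, which differs in general from the load $\lambda_\kappa m_\kappa/c$ of level $\kappa$.

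The factor $P_{\rm agg}$ cannot be replaced by the geometric PMF at all loads. Already for $K=1$, its heavy-traffic limit at fixed $c$ depends on the service-time variance [10]. In the regime where $(1-r)\sqrt c$ has a positive finite limit, exponential and constant service also give different answers [6, 8]. At lighter loads the dependence disappears.

**Theorem 2.** *Suppose that $(1-r)\sqrt c\to\infty$. If $\limsup r=1$, suppose also that each $F_\kappa$ either has a non-zero absolutely continuous part or vanishes on a neighbourhood of zero. Then*

$$\sum_{\mathbf n}|P(\mathbf n)-P_{\rm M}(\mathbf n)|\to0 ,$$

*and the ratio of $P_{\rm W}$ to the delay probability of the M/M/$c$ queue tends to one.*

Both theorems carry over to the waiting time $W_\kappa$ of level $\kappa$. Clients of one level leave the queue in order of arrival, and are unaffected by later arrivals of that level. The distributional form of Little's law [5] therefore gives

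$$\mathbb E\big[e^{-sW_\kappa}\mid W_\kappa>0\big]=\mathbb E^*\big[(1-s/\lambda_\kappa)^{Q_\kappa(0)}\big],\qquad 0\le s\le\lambda_\kappa .$$

This transform differs from its Markovian value by at most the $\ell^1$ distance between the two marginal PMFs.

Theorem 2 allows constant service times. Theorem 1 does not.

**Theorem 3.** *Let $K=2$, let $F_1$ be exponential with mean one, and let every level-2 service time equal one. Suppose that $c(1-r)\to0$. Then no subsequence of the laws of $Q_1(0)$ under $\mathbb P^*$ converges to a distribution with finite mean. In particular, $\mathbb E^*Q_1(0)\to\infty$, and (2) fails.*

For comparison, the Markovian mean $r_1/(1-r_1)$ tends to $\nu_1/\nu_2$. Removing all variability from the low-priority service times thus increases the mean high-priority delay by an unbounded factor.

In the proofs we may pass to subsequences. We therefore assume that $r\to r_*\in[0,1]$, and that $\delta\sqrt c$ either is bounded or tends to infinity.

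## 3. Overdue Clients

Let client $j$ arrive at time $a_j$, begin service at $b_j$, and have service time $S_j$. It is *delayed* if $b_j>a_j$. Its *nominal* departure time is $a_j+S_j$, and it is *overdue* at time $t$ if $a_j+S_j\le t<b_j+S_j$. Then

$$N(t)=X(t)+D(t),$$

where $D(t)$ counts overdue clients and $X(t)=\#\{j:a_j\le t<a_j+S_j\}$. The variable $X(t)$ is the content of an infinite-server queue, and is Poisson with mean $\lambda$. Reed [14] uses a decomposition of this kind at the diffusion scale. A time argument equal to zero will often be omitted.

Let $\mathcal F_t$ be the history of arrivals, service starts and departures up to time $t$. Let $\mathcal G_t$ contain, in addition, the service times of all clients who have arrived by $t$. Almost surely, no two arrivals or departures coincide.

Given its level, a client's service time is independent of everything that happens up to its start of service. Level-$\kappa$ clients with service time in a set $\mathcal I$ arrive, start service and depart (actually or nominally) at rate $\lambda_\kappa F_\kappa(\mathcal I)$. Since Poisson arrivals see time averages, each of these rates is multiplied by $P_{\rm W}$ if only delayed clients are counted.

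The hypotheses of Theorem 2 are in force for the rest of this section.

### 3.1. Balance Identity

Put $\pi_j=\mathbb P(X=j)$ and $p=\mathbb P(X\ge c)$. For $j\ge0$,

$$1-\frac{j(j+1)}{2c}\le\frac{\pi_{c+j}}{\pi_c r^j}\le1 .$$

Since $c\delta^2\to\infty$, it follows that $p\sim\pi_c/\delta\to0$, and that the law of $X-c$ given $X\ge c$ is asymptotically equal to $(1-r)r^j$. The M/M/$c$ delay probability, which equals $(\pi_c/\delta)/(1-p+\pi_c/\delta)$, is therefore asymptotic to $p$.

Define $H_L=\{X(0)\ge c-L/\delta\}$. If $r_*>0$ and $L$ is fixed, then

$$\mathbb P(H_L\setminus H_0)\le (L/\delta)\,r^{-L/\delta}\pi_c\le(1+o(1))\,Le^{L/r}p . \tag{3}$$

The mean number of busy servers is $\mathbb E\min(N,c)=\lambda=\mathbb EX$. Also,

$$\min(N,c)-\min(X,c)=\min\big(D,(c-X)^+\big).$$

Taking expectations gives the balance identity

$$\mathbb E\min\big(D,(c-X)^+\big)=\mathbb E(X-c)^+\le pr/\delta . \tag{4}$$

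The inequality holds because $\pi_{j+1}\le r\pi_j$ for $j\ge c$. When $N\ge c$ we have $D\ge c-X$. Hence (4) yields

$$\mathbb P(N\ge c,\ H_L^{\,\mathsf c})\le p/L,\qquad \mathbb P(D\ge1,\ X<c)\le pr/\delta . \tag{5}$$

By (3) and (5), $P_{\rm W}=O(p)$ whatever the value of $r_*$.

### 3.2. Loss of Memory

The next lemma shows that a rare event in the past is unlikely to be followed by congestion at time zero.

**Lemma 1.** *Let $\eta>0$, $\theta=F_e(\eta)$ and $0\le L\le c\delta^2/4$. For any $\mathcal G_{-\eta}$-measurable variable $\xi$ with values in $[0,1]$,*

$$\mathbb E[\xi;H_L]\le\frac{16}{\theta c\delta^2}\big(\mathbb E\xi+\mathbb P(H_L)\big).$$

*Proof.* Let $V$ count the clients in $X(0)$ who arrived after $-\eta$, and let $\mathcal E=\{V\ge\theta\lambda+\theta c\delta/2\}$. The variable $V$ is Poisson with mean $\theta\lambda$ and is independent of $\mathcal G_{-\eta}$. By Chebyshev's inequality, $\mathbb E[\xi;\mathcal E]\le4\,\mathbb E\xi/(\theta c\delta^2)$.

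Given $X(0)=x$, the variable $V$ is binomial with parameters $x$ and $\theta$. On $H_L$, it stochastically dominates a binomial variable with mean at least $\theta\lambda+3\theta c\delta/4$ and variance at most $\theta c$. Thus $\mathbb P(\mathcal E^{\mathsf c}\mid H_L)\le16/(\theta c\delta^2)$. ∎

**Lemma 2.** *Fix $\varepsilon>0$ and $L\ge0$, with $L=0$ if $r_*=0$. Then $\mathbb P(H_L,\ D>\varepsilon/\delta)=o(p)$.*

*Proof.* The case $r_*=1$ is treated in Appendix B. Suppose that $r_*<1$, and take $\eta=T/c$. Let $\xi$ indicate the event that $N(-\eta)\ge c$, or that some client who began service by $-\eta$ is overdue at zero. By (5), $\mathbb E\xi\le P_{\rm W}+\mathbb P(D\ge1)=O(p)$. Since $\theta\sim T/c$, Lemma 1 gives $\limsup\mathbb E[\xi;H_L]/p=O(1/T)$.

If $\xi=0$, then any client overdue at zero arrived after $-\eta$, was delayed, and has service time at most $\eta$. The mean number of such clients is at most $TP_{\rm W}F(T/c)=o(p)$. Now let $T\to\infty$. ∎

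For $r_*>0$, we combine Lemma 2 with (3) and (5) to obtain

$$\mathbb P(N\ge c,\ X<c)\le p/L+o(p)+\mathbb P(H_\varepsilon\setminus H_0).$$

Letting $L\to\infty$ and $\varepsilon\to0$ shows that the left side is $o(p)$. For $r_*=0$, this is immediate from (5). Since $N\ge X$, we conclude that

$$P_{\rm W}\sim p,\qquad \mathbb P^*\text{ and }\mathbb P(\,\cdot\mid H_0)\text{ are asymptotically equal},\qquad \delta D(0)\to0\text{ in }\mathbb P^*\text{-probability}. \tag{6}$$

This proves the assertion about $P_{\rm W}$ in Theorem 2.

**Lemma 3.** *For fixed $T$, the actual and nominal departure epochs in $[-T/c,T/c]$ coincide with $\mathbb P^*$-probability tending to one.*

*Proof.* Call a client *exceptional* if it is delayed and its actual or nominal departure lies in this interval. The mean number of exceptional clients with service time in $\mathcal I$ is at most $4TP_{\rm W}F(\mathcal I)$.

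Fix $\eta>0$. Consider the event that $N(-\eta)\ge c$, or that some client who began service by $-\eta$ is exceptional. It belongs to $\mathcal G_{-\eta}$ and has probability $O(p)$. By Lemma 1, its intersection with $H_0$ has probability $o(p)$.

Outside this event, an exceptional client arrived after $-\eta$, so its service time is at most $2\eta$ for large $c$. Such a client exists with probability at most $4TP_{\rm W}F(2\eta)$. Let $\eta\to0$ and use (6). ∎

### 3.3. Loads Bounded Away from One

We now prove Theorem 2 for $r_*<1$. Given $X(0)=c+j$, the clients counted in $X(0)$ are independent. Each has level $\kappa$ and time since arrival $\alpha$ with density $\nu_\kappa\bar F_\kappa(\alpha)$. The nominal departures before time zero form an independent Poisson process of rate $\lambda$. The mean number of clients who both arrive and nominally depart in $[-T/c,0]$ tends to zero.

Multiply time by $c$. Since $\bar F_\kappa(0+)=1$, the arrival streams and the nominal departure stream on $[-T,0]$ converge in total variation to independent Poisson processes. Their rates are $\nu_1,\dots,\nu_K$ and $r_*$. The value $j$ has limiting PMF $(1-r_*)r_*^j$.

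By (6) and Lemma 3, $N=X$ throughout this window with $\mathbb P^*$-probability tending to one. Read backwards in time, $N-c$ is thus asymptotically a random walk from $j$ that steps down at rate 1 and up at rate $r_*$. It reaches zero within the window with probability tending to one as $T\to\infty$. At that moment the queue is empty, and the subsequent arrivals and departures determine $\mathbf Q(0)$.

Hence $P$ converges in total variation to a limit that depends only on $r_*$ and the $\nu_\kappa$. The argument applies in particular to exponential service, so $P_{\rm M}$ has the same limit. ∎

## 4. Heavy Traffic

Throughout this section, $r\to1$.

### 4.1. Server Occupancy

When the system is persistently full, the mix of levels in service might conceivably oscillate. The priority rule prevents this. No regularity of the $F_\kappa$ is needed here.

**Lemma 4.** *The number $B_\kappa$ of level-$\kappa$ clients in service satisfies $\mathbb E|B_\kappa-\lambda_\kappa m_\kappa|=o(c)$.*

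*Proof.* Let $B^\kappa$, $U^\kappa$ and $X^\kappa$ count the clients of levels $1,\dots,\kappa$ that are in service, waiting, and included in $X$, respectively. Both $B^\kappa$ and $X^\kappa$ have mean $\rho^\kappa=\sum_{k\le\kappa}\lambda_km_k\le c$.

When $U^\kappa=0$, we have $B^\kappa\ge X^\kappa$. While $U^\kappa>0$, the number $B^\kappa$ cannot decrease. So, if $U^\kappa$ vanishes somewhere in $[-R,0]$, then $B^\kappa(0)\ge\inf_{[-R,0]}X^\kappa$.

If it does not, then all servers are busy at time zero, and each lower-level client in service has been there for at least time $R$. The mean number of clients who have been in service that long is $\lambda\int_R^\infty\bar F$.

The increments of $X^\kappa$ are differences of two Poisson processes of equal rate, so $\mathbb E\sup_{[-R,0]}|X^\kappa-\rho^\kappa|=O(\sqrt c)$ for fixed $R$. Therefore

$$\mathbb E(\rho^\kappa-B^\kappa)^+\le O(\sqrt c)+c\int_R^\infty\bar F(s)\,ds .$$

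As $R$ is arbitrary, the left side is $o(c)$. It equals $\frac12\mathbb E|B^\kappa-\rho^\kappa|$, because $\mathbb EB^\kappa=\rho^\kappa$. Taking differences in $\kappa$ completes the proof. ∎

### 4.2. Departure Process

For the rest of Section 4 we are in one of two cases:

- **Case (i):** the hypotheses of Theorem 2 hold. We put $Y=X(0)$.
- **Case (ii):** $\delta\sqrt c$ is bounded and every $F_\kappa$ has a density $f_\kappa$. We put $Y=N(0)$.

**Lemma 5.** *Fix $T$ and multiply time by $c$. Under $\mathbb P^*$, the arrival streams and the departure stream on $(0,T]$ are asymptotically, in total variation, Poisson processes of rates $\nu_1,\dots,\nu_K$ and $1$, independent of one another and of $Y$.*

*Proof.* Future arrivals are independent of $\mathcal G_0$. In case (i), given $X(0)=x$, the times remaining until the $x$ nominal departures are independent with density $\bar F$. We have $x/c\to1$ in probability and $\bar F(0+)=1$, while new arrivals contribute at most $TF(T/c)$ nominal departures on average. The claim follows from (6) and Lemma 3.

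In case (ii), $P_{\rm W}\ge\mathbb P(X\ge c)$ is bounded away from zero. It therefore suffices to work under $\mathbb P$, and to show that the conditional law of the departure stream given $\mathcal F_0$ approaches the unit-rate Poisson law in mean total variation.

*Service starts.* Fix a level $\kappa$, and let $j$ range over its clients. For bounded $h$, the terms of the following sum are martingale differences in order of service start, so

$$\mathbb E\Big[\frac1c\sum_{b_j\le0}h(-b_j)\big(\mathbf 1\{S_j>-b_j\}-\bar F_\kappa(-b_j)\big)\Big]^2\le\frac{m_\kappa\|h\|_\infty^2}{c}. \tag{7}$$

We claim that, for every $g\in L^1(\mathbb R)$,

$$\mathbb E\Big|\frac1c\sum_jg(-b_j)-\nu_\kappa\int g\Big|\to0 . \tag{8}$$

The left side is at most $2\|g\|_1$. By this bound and stationarity, the functions satisfying (8) form a closed translation-invariant subspace of $L^1(\mathbb R)$. By Lemma 4 and (7) with $h=1$, the subspace contains $\bar F_\kappa\mathbf 1_{[0,\infty)}$.

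The Fourier transform of this function equals $m_\kappa$ at zero and $(1-\hat f_\kappa(\omega))/(i\omega)$ elsewhere. It never vanishes, since $|\hat f_\kappa(\omega)|<1$ for $\omega\ne0$. Wiener's theorem [15, Chapter 9] states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1(\mathbb R)$. This proves (8).

*Conditional intensity.* Given $\mathcal F_0$, the clients in service have independent residual times. At scaled time $u$, those of level $\kappa$ produce departures with intensity

$$\Lambda_\kappa(u)=\frac1c\sum_{b_j\le0}\mathbf 1\{S_j>-b_j\}\,\frac{f_\kappa(-b_j+u/c)}{\bar F_\kappa(-b_j)} .$$

Choose a continuous $g$ with compact support in $\{\alpha>0:\bar F_\kappa(\alpha)>0\}$. Replacing $f_\kappa(\cdot+u/c)$ by $g$ changes $\Lambda_\kappa(u)$ by at most $\|f_\kappa(\cdot+u/c)-g\|_1$ in mean. By (7) with $h=g/\bar F_\kappa$, and by (8), the resulting sum tends to $\nu_\kappa\int g$ in mean. Letting $g$ approach $f_\kappa$ in $L^1$ gives

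$$\mathbb E\int_0^T|\Lambda_\kappa(u)-\nu_\kappa|\,du\to0 . \tag{9}$$

*Poisson approximation.* Suppose that independent point processes have at most one point each, present with probabilities $p_i$. Coupling each with a Poisson process shows that their superposition is within $\sum p_i^2$, in total variation, of the Poisson process with the same intensity. Here,

$$\mathbb E\sum_ip_i^2=\sum_\kappa r_\kappa\int_{\{\alpha>0:\,\bar F_\kappa(\alpha)>0\}} c\big[F_\kappa(\alpha+T/c)-F_\kappa(\alpha)\big]\cdot\frac{F_\kappa(\alpha+T/c)-F_\kappa(\alpha)}{\bar F_\kappa(\alpha)}\,d\alpha .$$

The first factor in the integrand tends to $Tf_\kappa$ in $L^1$, and the second tends to zero boundedly. So the expectation tends to zero.

The distance between two Poisson laws is at most the $L^1$ distance between their intensities, which is controlled by (9). Finally, clients who begin service within the window contribute at most $TF(T/c)$ departures on average. ∎

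### 4.3. Upper Priority Levels

Put $t=T/c$. We first show that

$$N(0)-c\to\infty\quad\text{in }\mathbb P^*\text{-probability}. \tag{10}$$

In case (i), this follows from (6). In case (ii), pass to a subsequence along which $P_{\rm agg}(j)\to v_j$ for every $j$. Stationarity gives $P_{\rm agg}(j)\ge\mathbb P^*(N(t)=c+j)$. By Lemma 5,

$$v_j\ge\sum_{i\ge0}v_i\,\mathbb P(\Delta_T=j-i),$$

where $\Delta_T$ is the difference of two independent Poisson variables of mean $T$. Letting $T\to0$ gives $2v_j\ge v_{j-1}+v_{j+1}$ for $j\ge1$. A non-negative concave sequence is non-decreasing. Since $\sum v_j\le1$, every $v_j$ is zero, which proves (10).

By (10) and Lemma 5, all servers stay busy throughout $[0,t]$ with $\mathbb P^*$-probability tending to one. The events $\{N(0)\ge c\}$ and $\{N(s)\ge c\}$ have equal probability, so

$$\sup_{0\le s\le t}\mathbb P\big(\{N(0)\ge c\}\,\triangle\,\{N(s)\ge c\}\big)=o(P_{\rm W}). \tag{11}$$

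In particular, the law of $\mathbf Q(t)$ under $\mathbb P^*$ is asymptotically equal to $P$.

Consider an auxiliary queue for the upper levels that is empty at time zero. It receives their actual arrivals, and loses its highest-level client, if any, at each actual departure. Let $\Phi_T$ be its state at time $t$.

By Lemma 5, the limiting law of $\Phi_T$ is the time-$T$ law of the $(K-1)$-level Markov chain with arrival rates $\nu_1,\dots,\nu_{K-1}$. That chain is positive recurrent because $\nu_K>0$. Hence this law tends, as $T\to\infty$, to its stationary law, which we denote by $\Pi$.

**Lemma 6.** $\ \limsup\mathbb P^*(\mathbf Q'(t)\ne\Phi_T)\le4/(\nu_K^2T)$.

*Proof.* Put $U=|\mathbf Q'|$, and let $J$ be the event that $U>0$ throughout $[0,t]$. While all servers stay busy, the auxiliary queue holds at most $U$ clients. Once $U$ vanishes, the two queues agree. So it is enough to bound $\mathbb P^*(J)$.

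Let $A(s,t]$ count upper-level arrivals and $Z(s,t]$ count departures. Write $A=A(0,t]$, $Z=Z(0,t]$ and

$$\Psi=\sup_{0\le s\le t}\big(A(s,t]-Z(s,t]\big).$$

The increment $U(t)-U(0)$ is integrable, so it has mean zero by stationarity. On $J$ it equals $A-Z$. Outside $J$ it is at most $\Psi$. On $\{N(0)<c\}$ it is also at most the number of delayed arrivals in $(0,t]$. By (11), the contribution of this last event to the mean is at most

$$\lambda\int_0^t\mathbb P(N(0)<c,\ N(s)\ge c)\,ds=o(P_{\rm W}).$$

Dividing by $P_{\rm W}$ and setting $\gamma=\nu_KT/2$, we obtain

$$\gamma\,\mathbb P^*(J)\le\mathbb E^*\Psi+\mathbb E^*(A-Z+\gamma)^++o(1).$$

Both variables on the right are at most $A+\gamma$, and $A$ is Poisson with mean at most $T$. Their means therefore converge to the values for the Poisson streams of Lemma 5.

The first limit is at most $(1-\nu_K)/\nu_K$, the mean of the all-time maximum of the random walk. For the second, $A-Z$ has limiting mean $-2\gamma$ and variance at most $2T$. The inequality $y^+\le(y+\gamma)^2/(4\gamma)$ then gives the bound $1/\nu_K$. ∎

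### 4.4. Lowest Priority Level

We complete the proof of Theorem 2, so we are in case (i). Under $\mathbb P^*$, the variable $\delta(X(0)-c)$ tends in law to a unit exponential. Also, $\delta(N(t)-X(0))\to0$ in probability. Lemmas 5 and 6 and equation (11), with $T\to\infty$, give

$$(\mathbf Q'(0),\,\delta Q_K(0))\ \Rightarrow\ \Pi\otimes\mathrm{Exp}(1)\quad\text{under }\mathbb P^*. \tag{12}$$

To pass to total variation, we show that $P$ varies slowly in its last coordinate. Fix a small $\varepsilon>0$, put $s=\varepsilon/(c\delta^2)$, and let

$$\Gamma=\{Q_K(0)>0,\ \ X>c\text{ throughout }[0,s]\}.$$

Suppose that $X(0)=x$ with $c+\varepsilon^{1/4}/\delta<x\le c+c\delta$. This fails with limiting $\mathbb P^*$-probability at most $\varepsilon^{1/4}$. For $u\le s$, the conditional mean of $X(u)$ is

$$x-(x-\lambda)F_e(u)\ge x-2\varepsilon/\delta .$$

The fluctuation about this mean has three parts. Arrivals and their nominal departures each contribute a centred Poisson process. The $x$ initial clients contribute a centred empirical process, which becomes a martingale on division by $1-F_e(u)$. By Doob's inequality, the supremum of each part over $[0,s]$ has second moment $O(cs)=O(\varepsilon/\delta^2)$. Together with (6), this gives

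$$\limsup\mathbb P^*(\Gamma^{\mathsf c})=O(\varepsilon^{1/4}).$$

On $\Gamma$, the level-$K$ queue never empties during $[0,s]$. Indeed, when its last client entered service all queues would be empty, so that $c=N\ge X>c$.

Now consider a modified system in which all future level-$K$ clients are available at time zero. Let $\widetilde{\mathbf Q}'$ be its upper-level queue at time $s$, and let $\widetilde Z$ count its level-$K$ service starts in $(0,s]$. On $\Gamma$, the two systems serve the same clients at the same times, so

$$\mathbf Q(s)=\big(\widetilde{\mathbf Q}',\ Q_K(0)-\widetilde Z+A_K\big). \tag{13}$$

Here $A_K$ counts level-$K$ arrivals in $(0,s]$. It is Poisson with mean $r_K\varepsilon/\delta^2$, and is independent of the other variables on the right.

A Poisson law of mean $y$ is within $y^{-1/2}$ of its unit translate. Hence the law of the right side of (13) changes by $O(\sqrt\varepsilon)$ when its last coordinate is shifted by at most $\varepsilon/\delta$. Since $N(s)\ge c$ on $\Gamma$, the argument for (11) shows that this law is within $O(\varepsilon^{1/4})+o(1)$ of $P$.

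It follows that $P$ is within $O(\varepsilon^{1/4})+o(1)$ of its average over blocks of length $\lceil\varepsilon/\delta\rceil$ in the last coordinate. The same holds for $P_{\rm M}$, which is a special case. By (12) and Scheffé's lemma, the two sequences of block masses have the same limit in $\ell^1$. Letting $\varepsilon\to0$ proves Theorem 2. ∎

### 4.5. Division among the Levels

We now prove Theorem 1. If $\delta\sqrt c\to\infty$, both assertions follow from Theorem 2. So suppose that we are in case (ii).

By Lemma 5 and (11), the law of $N(0)$ under $\mathbb P^*$ is asymptotically equal to its convolution with the law of $\Delta_T$. This convolution changes by $O(T^{-1/2})$ under a unit shift. Since $T$ is arbitrary, the law of $N(0)$ changes by $o(1)$ under any fixed shift.

By Lemma 5, the pair $(\Phi_T,\,N(t)-N(0))$ is tight and asymptotically independent of $N(0)$. The shift invariance then makes $\Phi_T$ asymptotically independent of $N(t)$. Applying Lemma 6 and (11), and letting $T\to\infty$, we get

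$$\sum_{\mathbf n',\,j}\big|\mathbb P^*(\mathbf Q'=\mathbf n',\ |\mathbf Q|=j)-\Pi(\mathbf n')P_{\rm agg}(j)\big|\to0 . \tag{14}$$

Let $\Pi_{r,j}$ be the law of the upper levels under $P_{\rm M}$, given that the aggregate equals $j$. In view of (10) and (14), both assertions of Theorem 1 will follow once we show that

$$\Pi_{r,j}\to\Pi\quad\text{as }r\to1\text{ and }j\to\infty\text{ jointly}. \tag{15}$$

In the Markov chain, the aggregate is a reversible birth–death process, and the levels of the arrivals are independent of its path. Look backwards from a state with aggregate $j$. Until the aggregate reaches zero, level-$\kappa$ arrivals occur at rate $\nu_\kappa$ and removals at rate $r$.

By Lindley's recursion, $Q_1+\dots+Q_\kappa$ is the maximum, up to that hitting time, of the backward walk that counts arrivals of levels $1,\dots,\kappa$ minus removals. For $\kappa<K$ and $r$ near one, these walks have drift at most $-\nu_K/2$. Their all-time maxima are therefore attained within a time that is tight, uniformly in $r$. The hitting time tends to infinity with $j$.

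So the maxima converge jointly to the all-time maxima for $r=1$. By Lindley's recursion again, these are the partial sums of a vector with law $\Pi$. This proves (15) and Theorem 1. ∎

## 5. Constant Service Times

We prove Theorem 3. Its mechanism is that constant service returns the pattern of low-priority starts to the departure stream unchanged, so that fluctuations accumulate from one time unit to the next.

The mean number of idle servers is $c\delta\to0$. Hence $P_{\rm W}\to1$, and we may work under $\mathbb P$. Suppose that, along a subsequence, $Q_1(0)$ converges in law to a limit with finite mean $\bar q$. For $i\ge0$, put $I_i=(i/c,(i+1)/c]$ and define:

- $\xi_i$ and $\xi_i'$, the numbers of level-2 service starts in $I_i-1$ and in $I_i$;
- $w_i$, the number of level-1 departures minus level-1 arrivals in $I_i$;
- $q_i=Q_1(i/c)$.

There are exactly $\xi_i$ level-2 departures in $I_i$. When all servers are busy at both ends of $I_i$, starts and departures balance, so

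$$\xi_i'=\xi_i+w_i+q_{i+1}-q_i . \tag{16}$$

All these variables are tight. Pass to a further subsequence along which they converge jointly, and keep the same notation for the limit. The limit is stationary in $i$ and satisfies (16). The sequences $\xi$ and $\xi'$ have the same law, and their terms are integrable by Fatou's lemma.

By Lemma 4, $B_1(0)/c\to\nu_1$ in probability. Since level-1 service is exponential, its scaled departure stream is asymptotically Poisson of rate $\nu_1$, independent of $\mathcal F_0$ and of future arrivals. Hence the limiting $w_i$ are independent of one another and of $\xi$. Each is the difference of two independent Poisson variables of mean $\nu_1$.

By the ergodic theorem, the averages of $\xi$ and of $\xi'$ converge almost surely. By (16), they have a common limit $\ell$, which may be random. The variables

$$Y_n=\sum_{i<n}\xi_i-n\ell,\qquad Y_n'=\sum_{i<n}\xi_i'-n\ell$$

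are integrable and have the same law. They satisfy $Y_n'=Y_n+V_n+q_n-q_0$, where $V_n=\sum_{i<n}w_i$ is centred and independent of $Y_n$.

Let $\psi(y)=\sqrt{1+y^2}$ and $h=\varepsilon n$. Since $\psi$ is 1-Lipschitz,

$$h\,\mathbb E\Big[\psi\Big(\frac{Y_n+V_n}h\Big)-\psi\Big(\frac{Y_n}h\Big)\Big]\le\mathbb E|q_n-q_0|\le2\bar q .$$

In the Taylor expansion of the left side, the linear term has mean zero. What remains is

$$\mathbb E\Big[\frac{V_n^2}{h}\int_0^1(1-u)\,\psi''\Big(\frac{Y_n+uV_n}{h}\Big)du\Big].$$

As $n\to\infty$, both $Y_n/h$ and $V_n/h$ tend to zero. The variables $V_n^2/n$ are uniformly integrable with mean $2\nu_1$, and $\psi''$ is bounded with $\psi''(0)=1$. So the last display tends to $\nu_1/\varepsilon$. Thus $2\bar q\ge\nu_1/\varepsilon$ for every $\varepsilon>0$, which is a contradiction.

If $\mathbb E^*Q_1$ were bounded along a subsequence, there would be a limit law with finite mean. The same would be true if (2) held, because Section 4.5 shows that each $\Pi_{r,j}$ is stochastically bounded by a geometric law of ratio $\nu_1/r$. This completes the proof. ∎

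## 6. Conclusions

The Markovian formula (1) has been shown to describe the composition of the queue in large non-preemptive priority systems with level-dependent service-time densities of finite mean, uniformly over all stable loads. It describes the whole wait-conditional distribution when $(1-r)\sqrt c\to\infty$. Near saturation, constant service at the lowest level can destroy this behaviour.

We have not obtained rates of convergence. Nor have we proved convergence of moments, which may be infinite under the present assumptions. The aggregate distribution for bounded $(1-r)\sqrt c$, and the growth rate in Theorem 3, are not determined here.

## Appendix A. Stationary Regime

Start the system empty. The expected work done in $[0,t]$ is at most $\lambda t$, so the time average of $\mathbb P(N<c)$ is at least $\delta$. The time-averaged mean number of clients in service with residual time above $x$ is at most $\lambda\int_x^\infty\bar F$. Choose $x$ to make this at most $\delta/2$.

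With time-averaged probability at least $\delta/2$, there is then no queue and every residual time is at most $x$. From such a state the system is empty $x$ time units later with probability at least $e^{-\lambda x}$. So the expected fraction of time spent empty has a positive lower limit.

Empty periods are exponential, and their starting times are regeneration epochs. By the elementary renewal theorem, the cycles have finite mean. The usual two-sided stationary version of the regenerative process therefore exists. Its input after time $t$ is independent of $\mathcal G_t$.

## Appendix B. Overdue Clients in Heavy Traffic

We prove Lemma 2 for $r_*=1$. For fixed $\eta\in(0,1)$, write $D=D^{>\eta}+\sum_\kappa D_\kappa^{\le\eta}$, according to service time and level.

**Long service times.** Let $D^\circ$ count the clients overdue at zero who began service by $-\eta$. This variable is $\mathcal G_{-\eta}$-measurable, and $D^{>\eta}\le D^\circ$ unless $N(-\eta)\ge c$. For fixed $M>0$, put

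$$\xi=\min\big(1,\ \delta D^\circ/M+\mathbf 1\{N(-\eta)\ge c\}\big).$$

By (3) and (4), $\mathbb E\xi\le\mathbb P(H_M)+p/M+P_{\rm W}=O(p)$. Lemma 1 gives

$$\mathbb E\big[\min(D^{>\eta},M/\delta);H_L\big]=o(p/\delta). \tag{17}$$

Taking $L=M$, and using (4) outside $H_M$, we find that

$$\limsup\frac\delta p\,\mathbb E\min(D^{>\eta},M/\delta)\le1\quad\text{for every }M. \tag{18}$$

**Compensators.** Let $D_\kappa^{\mathcal I}(t)$ count overdue level-$\kappa$ clients with service time in $\mathcal I$, and put

$$\bar D_\kappa^{\mathcal I}(t)=\int_{\mathcal I}Q_\kappa(t-s)\,F_\kappa(ds).$$

For $y\ge1$, we claim that

$$\mathbb E\min(D_\kappa^{\mathcal I},y)\le2\,\mathbb E\min(\bar D_\kappa^{\mathcal I},y),\qquad \mathbb E\min(\bar D_\kappa^{\mathcal I},y)\le3\,\mathbb E\min(D_\kappa^{\mathcal I},y). \tag{19}$$

The argument is Lenglart's [11]. List the level-$\kappa$ clients arriving after a time $-R$ in order, and let $R\to\infty$ at the end. Client $j$ contributes to $D_\kappa^{\mathcal I}(0)$ exactly when $S_j\in\mathcal I\cap(-b_j,-a_j]$. Given the history up to $b_j$ and the service times of clients started earlier, this has probability $F_\kappa(\mathcal I\cap(-b_j,-a_j])$. These conditional probabilities sum to $\bar D_\kappa^{\mathcal I}(0)$.

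Stop just before the sum of conditional probabilities exceeds $y$. Optional stopping bounds the first left side in (19) by $\mathbb E\min(\bar D_\kappa^{\mathcal I},y)+y\,\mathbb P(\bar D_\kappa^{\mathcal I}>y)$. Next, stop when the count first reaches $y$. This bounds the second left side by $\mathbb E\min(D_\kappa^{\mathcal I},y+1)+y\,\mathbb P(D_\kappa^{\mathcal I}\ge y)$. Both inequalities follow.

**Short service times.** If $F_\kappa$ vanishes near zero, then $D_\kappa^{\le\eta}=0$ for small $\eta$. Otherwise, $F_\kappa$ has a non-zero absolutely continuous part. There are then constants $\eta_0,\gamma\in(0,1)$ and $R<\infty$, and a set $\mathcal A\subset(\eta_0,R)$ of positive Lebesgue measure $|\mathcal A|$, such that $F_\kappa(ds)\ge\gamma\,ds$ on $\mathcal A$. Put

$$\Omega(t)=\int_{t-1}^tQ_\kappa(u)\,du,\qquad g(t)=\int_{\mathcal A}\big(Q_\kappa\mathbf 1_{[-1,0]}\big)(t-s)\,ds .$$

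The function $g$ is supported in $[-1,R]$, is at most $\Omega(0)$, and has integral $|\mathcal A|\,\Omega(0)$. Also, $\bar D_\kappa^{\mathcal A}\ge\gamma g$. By concavity of $\min(\cdot,y)$,

$$\int_{-1}^R\min\big(\bar D_\kappa^{\mathcal A}(t),y\big)\,dt\ge\gamma|\mathcal A|\min(\Omega(0),y).$$

Take $y=M/\delta$, and apply stationarity, (19), and (18) at $\eta_0$. This gives

$$\limsup\frac\delta p\,\mathbb E\min(\Omega(0),M/\delta)\le C, \tag{20}$$

where $C=3(R+1)/(\gamma|\mathcal A|)$ depends on neither $M$ nor $\eta$.

Define the stationary process $\widehat Q(t)=Q_\kappa(t)\mathbf 1\{\Omega(t)\le M/\delta\}$. For $t\in[-1,0]$ we have $\int_{-1}^tQ_\kappa\le\Omega(t)$, so $\int_{-1}^0\widehat Q\le\min(\Omega(0),M/\delta)$. Hence

$$\mathbb E\widehat Q(0)\le\mathbb E\min(\Omega(0),M/\delta).$$

Moreover, $\widehat Q=Q_\kappa$ on $[-1,0]$ unless $\Omega(-1)+\Omega(0)>M/\delta$. That event has probability at most $(2\delta/M)\,\mathbb E\min(\Omega(0),M/\delta)$. It follows that

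$$\mathbb E\min\big(\bar D_\kappa^{(0,\eta]},\varepsilon/\delta\big)\le\Big(F_\kappa(\eta)+\frac{2\varepsilon}M\Big)\,\mathbb E\min(\Omega(0),M/\delta).$$

By Markov's inequality, (19) and (20),

$$\limsup\frac1p\,\mathbb P\big(D_\kappa^{\le\eta}>\varepsilon/\delta\big)\le2C\Big(\frac{F_\kappa(\eta)}\varepsilon+\frac2M\Big).$$

By (17), $\mathbb P(H_L,\ D^{>\eta}>\varepsilon/\delta)=o(p)$. Sum these bounds over the levels, and let $M\to\infty$ and $\eta\to0$. This gives $\mathbb P(H_L,\ D>(K+1)\varepsilon/\delta)=o(p)$, which proves Lemma 2 because $\varepsilon$ is arbitrary. ∎
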